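# The Exact Complexity of Maximizing a Rational Tree Series with Finite Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Rabusseau and Denis (2014) proved that it is NP-hard to decide whether a non-negative rational tree series with finite support reaches a given threshold. We determine how far this lower bound can be raised when the dimension of the representation is part of the input. The threshold problem is NEXP-complete, even with non-negative weights. Determining the root symbol of a maximizing tree is $\mathrm{EXP}^{\mathrm{NP}}$-complete, even for acyclic probabilistic tree automata. Approximating the maximum is PSPACE-complete. For acyclic probabilistic tree automata with $n$ states, it is PSPACE-hard within a factor $2^{2^{(1-\delta)n}}$ for every fixed $\delta>0$. On the other hand, polynomial space suffices to reach an exponentially small relative error. This upper bound holds for all non-negative rational series with a finite sum, with weights of either sign, although their maximizing trees can have doubly exponential height.

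**Keywords:** Rational tree series, Probabilistic tree automata, Most probable tree, Computational complexity

## 1. Introduction

A rational tree series evaluates a tree by computing a vector at each node, multilinearly from the vectors of its children, and applying a linear form at the root (Berstel and Reutenauer, 1982). The distributions generated by probabilistic tree automata are of this kind, and so are their pointwise products. Maximizing such a series is therefore a basic inference problem.

Rabusseau and Denis (2014) call its threshold version Max-RTS. They show that it is undecidable in general and NP-hard when the support is finite. This leads them to an approximate method for non-negative series with a finite sum, which samples a concave extension of the series in a representation space. Their study leaves two questions: how hard is the problem with finite support, and how much is gained by approximating? We answer both, for representations whose dimension is part of the input.

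| Task, for a non-negative series | Complete for | Hard already for | Upper bound holds for |
|---|---|---|---|
| Compare the maximum with a threshold | NEXP | non-negative weights, finite support | finite support |
| Find the root symbol of a maximizer | $\mathrm{EXP}^{\mathrm{NP}}$ | acyclic probabilistic automata | finite support |
| Approximate the maximum | PSPACE | acyclic probabilistic automata | finite sum |

In particular, Max-RTS with finite support is unconditionally outside NP. The lower bounds use symbols of arity at most two. The upper bounds allow any arity and weights of either sign.

To our knowledge, the best lower bound previously stated for these maximization problems is NP-hardness. For words, it is due to Casacuberta and de la Higuera (2000) and Lyngsø and Pedersen (2002), and de la Higuera and Oncina (2013) give an algorithm that is polynomial in the inverse of the largest probability. For trees, see also Sima'an (1996) and Meinert (2019). The closest result beyond NP is that of Travers (2006), who shows that membership is NEXP-complete for $\{\cup,+,\times\}$-circuits over sets of integers. Such a circuit can be read as a tree series with signed weights, which offers another route towards the first line of the table. We give a direct reduction, which also yields the second line. Other borrowed techniques are credited where they are used.

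Section 2 fixes notation and states the results we rely on. Section 3 treats the two exact problems and the hardness of approximation. Section 4 gives the polynomial-space algorithm, Section 5 presents a series whose maximizers are doubly exponentially large, and Section 6 concludes.

## 2. Preliminaries

**Rational Tree Series.** Let $T_\mathcal F$ be the set of trees over a finite ranked alphabet $\mathcal F$. We write $|t|$ for the number of leaves of $t$ and $\mathrm{ht}(t)$ for its height, constants having height $0$. If $c$ is a context, $c[t]$ is obtained by filling its hole with $t$.

A *linear representation of size $n$* consists of a linear form $\lambda$ on $\mathbb R^n$ and, for each symbol $f$ of arity $k$, a $k$-linear map $\mu(f):(\mathbb R^n)^k\to\mathbb R^n$. It defines the rational series
$$\phi(t)=\lambda(\mu(t)),\qquad \mu(f(t_1,\dots,t_k))=\mu(f)(\mu(t_1),\dots,\mu(t_k)).$$
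For a fixed context $c$, the value $\phi(c[t])$ is a linear function of $\mu(t)$.

We call the basis vectors *states*. We write a *rule* $q\xrightarrow{w}f(q_1,\dots,q_k)$ when coordinate $q$ of $\mu(f)(q_1,\dots,q_k)$ is $w\ne0$. These numbers and the entries of $\lambda$ are the *weights*. An input representation has rational weights and is given by listing $\lambda$ and the rules in binary. We denote the input length by $N$ and the product of all denominators by $\Delta\le2^N$. Logarithms are in base two.

A representation is a *probabilistic tree automaton* (PTA) if its weights are non-negative, the entries of $\lambda$ sum to one, and the weights of the rules of each state sum to one. It is *acyclic* if the states can be ordered so that $q_i<q$ in every rule. An acyclic PTA defines a probability distribution with finite support.

A series $\phi$ is *summable* if it is non-negative and $Z(\phi)=\sum_t\phi(t)$ is finite. Its weights may be negative. A summable series attains its maximum. Non-negativity, finite support and summability are treated as promises on the input.

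**Quantifier Elimination.** We need the following case of effective quantifier elimination.

**Theorem 2.1** (Basu et al. (2006), Theorem 14.16)**.** *Consider a formula $\exists x_1\cdots\exists x_n\,\Psi(x,y,z)$, where $y,z$ are single variables and $\Psi$ is a Boolean combination of sign conditions on integer polynomials of degree at most $d\ge2$, with coefficients of at most $\tau$ bits. Over $\mathbb R$, it is equivalent to a quantifier-free formula whose polynomials have degree $d^{O(n)}$ and integer coefficients of $\tau d^{O(n)}$ bits.*

**Complexity Classes and Computation in Small Space.** NEXP is nondeterministic time $2^{\mathrm{poly}(N)}$. The class $\mathrm{EXP}^{\mathrm{NP}}$ is deterministic time $2^{\mathrm{poly}(N)}$ with a SAT oracle, whose queries may be exponentially long. Hardness refers to polynomial-time many-one reductions.

**Theorem 2.2** (Borodin et al. (1983); Berkowitz (1984))**.** *The sum and the product of a list of polynomials in $\mathbb Z[z]$, and the determinant of a matrix over $\mathbb Z[z]$, are computable in work space polylogarithmic in the length of the densely encoded input.*

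We combine this with a standard composition principle. Suppose that $\mathrm{poly}(N)$ such computations are applied in succession, and that all intermediate results have length $2^{\mathrm{poly}(N)}$. Then the final result is computable in work space $\mathrm{poly}(N)$, by recomputing each intermediate bit when it is requested.

## 3. Complexity of the Maximization Problem

The first problem below is that of Rabusseau and Denis (2014). The second asks for one symbol of an optimal tree, and the third is the decision form of approximation.

**Definition 3.1** (Max-RTS)**.**
*Instance: A non-negative rational tree series $\phi$ and $\gamma\in\mathbb Q$.*
*Question: Does some $t\in supp(\phi)$ satisfy $\phi(t)\ge\gamma$ (resp. $>$, $<$, $\le$)?*

**Definition 3.2** (Root-RTS)**.**
*Instance: A non-negative rational tree series $\phi$ with finite non-empty support, and a symbol.*
*Question: Does some tree maximizing $\phi$ have this symbol at its root?*

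**Definition 3.3** (Approx-RTS)**.**
*Instance: A non-zero summable rational tree series $\phi$ and rationals $\alpha<\beta$ such that $\log\max\phi\notin(\alpha,\beta)$.*
*Question: Is $\log\max\phi\ge\beta$?*

### 3.1. Finite Supports and Layered Series

Let $t$ have height $H$. Cutting it along a longest branch gives decompositions $t=c_i[s_i]$ for $0\le i\le H$, where $s_i$ has height $i$ and the hole of $c_i$ has depth $H-i$. The *branch matrix* of $t$ is
$$A_{ij}=\phi(c_i[s_j]),\qquad 0\le i,j\le H. \tag{1}$$
Its diagonal entries all equal $\phi(t)$. If $\phi$ has a representation of size $n$, then $A$ has rank at most $n$.

**Lemma 3.1.** *If $\phi$ has finite support and a representation of size $n$, every tree in its support has height less than $n$.*

*Proof.* Take a tree of greatest height $H$ in the support. For $j>i$, the tree $c_i[s_j]$ has height greater than $H$, so $A_{ij}=0$. The branch matrix is thus triangular and invertible, which gives $H+1\le n$. □

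Let $\Sigma$ be a set of at least two constants and $f$ a binary symbol. Let $P_h$ be the set of trees over $\Sigma\cup\{f\}$ whose leaves all have depth $h$. A *layered series* of height $h$ and width $d$ is a function $g(t)=\ell(u(t))$ on $P_h$, specified by:

- vectors $u(a)\in\mathbb Q^d$ for $a\in\Sigma$;
- bilinear maps $b_1,\dots,b_h$ on $\mathbb Q^d$, with $u(f(s,s'))=b_k(u(s),u(s'))$ when $f(s,s')\in P_k$;
- a linear form $\ell$ on $\mathbb Q^d$.

Extended by zero outside $P_h$, it is a rational series of size $d(h+1)$. Layered series of a given height are closed under linear combinations, by direct sums, and under pointwise products, by tensor products.

The next lemma removes negative weights by perturbing a uniform automaton. For words, this idea goes back to Turakainen (1969).

**Lemma 3.2.** *Let $g$ be a layered series of height $h$ and width $d$, with coefficients of absolute value at most $C\ge1$. Let $\varepsilon$ be a rational with $0<\varepsilon\le1/(4|\Sigma|d^2C)$. The following can be constructed in polynomial time.*

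*i) A representation with non-negative weights of a series $\psi$ with support $P_h$, on which $\psi(t)=1+\varepsilon^{2^{h+1}}g(t)$.*

*ii) An acyclic PTA whose series has all its maximizers in $P_h$ and equals $\kappa\psi$ there, where $\kappa>0$ depends only on $|\Sigma|$ and $h$.*

*Proof.* The states are the triples $(k,i,\sigma)$ with $0\le k\le h$, $1\le i\le d$ and $\sigma=\pm1$. Write $b_k(x,y)_i=\sum_{j,l}b_{k,i,j,l}\,x_jy_l$, and take the rules
$$\begin{aligned}
(0,i,\sigma)&\to a &&\text{with weight } 1+\varepsilon\sigma u(a)_i,\\
(k,i,\sigma)&\to f\big((k-1,j,\sigma'),(k-1,l,\sigma'')\big)&&\text{with weight } \frac1{4d^2}+\frac{\varepsilon\sigma\sigma'\sigma''}{4}\,b_{k,i,j,l}.
\end{aligned}$$
Let $\lambda$ equal $\frac1{2d}+\frac{\varepsilon\sigma}2\ell_i$ on $(h,i,\sigma)$ and vanish on the other states. All the displayed weights, and these entries of $\lambda$, are positive.

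The states of level $k$ vanish on trees outside $P_k$. We have $\sum_\sigma(1+\sigma y)=2$ and $\sum_\sigma\sigma(1+\sigma y)=2y$, so induction on $k$ gives
$$\mu(t)_{(k,i,\sigma)}=1+\sigma\varepsilon^{2^{k+1}-1}u(t)_i\qquad(t\in P_k).$$
Applying $\lambda$ proves i).

For ii), the entries of $\lambda$ already sum to one, as do the weights of the rules of each state of positive level. Multiply the weights of the leaf rules by $c=1/(|\Sigma|+\frac12)$. Each becomes at least $7c/8$. The mass left over at the state $(0,i,\sigma)$ is
$$c\Big(\tfrac12-\varepsilon\sigma\sum_a u(a)_i\Big)\in[c/4,\,3c/4].$$
Give this mass to a new constant $\bot$. The result is an acyclic PTA whose series equals $c^{2^h}\psi$ on $P_h$. In any tree of its support, replacing a leaf $\bot$ by a letter of $\Sigma$ strictly increases the probability, so the maximizers lie in $P_h$. □

### 3.2. Encoding Computations

Fix a nondeterministic Turing machine with one tape, infinite to the right. Its head starts on the first blank $\square$ after the input $x$ and moves at every step. It has two terminal states, $\mathsf{yes}$ and $\mathsf{no}$, which it enters only with a blank tape. A run is *successful* if it reaches one of them. Let $M=2^m>|x|+1$ be such that every successful run on $x$ has fewer than $M-|x|-1$ steps.

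We use the classical encoding of runs by tilings (see van Emde Boas, 1997). A tile is a quadruple of colours (south, north, west, east). With $a$ ranging over tape symbols and $q,q'$ over machine states, let $\Sigma$ consist of:

- the copying tiles $(a,a,-,-)$;
- the tile $((q,a),a',-,(q',R))$ for each transition $(q,a)\to(q',a',R)$;
- the tile $((q,a),a',(q',L),-)$ for each transition $(q,a)\to(q',a',L)$;
- the receiving tiles $(a,(q',a),(q',R),-)$ and $(a,(q',a),-,(q',L))$;
- the erasing tiles $((q,\square),\square,-,-)$ for $q\in\{\mathsf{yes},\mathsf{no}\}$.

An $M\times M$ array of tiles is *correct* if adjacent colours agree, its south side spells the initial configuration, its north side is blank, and its other two sides have colour $-$. By induction, each row of a correct array performs one step of the machine until a terminal state is erased, and the remaining rows are blank. Correct arrays therefore encode exactly the successful runs.

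We identify a tree $t\in P_{2m}$ with the array whose tile $t_{ij}$, in column $i$ and row $j$, is leaf number $i+Mj$. Here $0\le i,j<M$.

**Lemma 3.3.** *The following are layered series of height $2m$. Their width is bounded by an absolute constant, and they can be constructed in time polynomial in $m$, $|x|$ and the length of their parameters.*

*i) The series $\sum_{i,j}w(t_{ij})\,\xi^i\zeta^{Mj}$, for any $w:\Sigma\to\mathbb Q$ and $\xi,\zeta\in\mathbb Q$.*

*ii) A series $D$ with values in $\mathbb N$ that vanishes exactly on the correct arrays.*

*Proof.* For i), attach to a subtree $s$ the vector $(1,\xi^{|s|},\zeta^{|s|},L(s))$, with $L=w$ on leaves. At heights at most $m$, set $L(f(s,s'))=L(s)\cdot1+\xi^{|s|}L(s')$. At greater heights, use $\zeta$ in place of $\xi$. All updates are bilinear, and $L(t)$ is the required sum.

For ii), number the vertical colours injectively in $\{0,\dots,B-1\}$, and do the same for the horizontal colours, giving $\square$ and $-$ the number $0$. Applying i) with $\xi=B$ and $\zeta=B^2$ gives
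$$L_{\rm s}(t)=\sum_{i,j}\mathrm{south}(t_{ij})\,B^{\,i+2Mj},$$
and similarly $L_{\rm n},L_{\rm w},L_{\rm e}$. The constant $B^{2M}$ is layered of width two: compute $(1,B^{2|s|})$ up to height $m$, and copy the vector of the left child above that height. Let $\iota$ be the integer whose base-$B$ digits, least significant first, spell the initial configuration. It has $O(|x|)$ bits. Set
$$D=(L_{\rm w}-BL_{\rm e})^2+(L_{\rm s}-\iota-B^{2M}L_{\rm n})^2 .$$
Compare base-$B$ digits, noting that consecutive rows are separated by $M$ unused positions. The first square vanishes exactly when horizontal neighbours match and the west and east sides are zero. The second vanishes exactly when vertical neighbours match and the south and north sides are as required. □

Testing equality of encoded words by a squared difference is a familiar device for probabilistic automata (Blondel and Canterini, 2003).

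### 3.3. The Threshold Problem

**Theorem 3.1.** *For each of the four inequalities, Max-RTS with finite support is NEXP-complete. Hardness holds with $\gamma=1$, non-negative weights, and a fixed alphabet consisting of constants and one binary symbol.*

*Proof.* By Lemma 3.1, a tree in the support has at most $N^n$ nodes. The value of a tree with $s$ nodes is an integer multiple of $\Delta^{-(s+1)}$, and it is computable exactly in time polynomial in $N$ and $s$. Guessing the tree thus gives membership in NEXP.

For hardness, fix a NEXP-complete language and an exponential-time machine that has a successful run exactly on the words of this language. We can take $m$ polynomial in $|x|$. Apply Lemma 3.2 i) to $g=1-2D$. On its support, the resulting series is greater than $1$ on correct arrays and less than $1$ on all others. This settles $\ge$ and $>$. For $\le$ and $<$, use $g=2D-1$. □

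Rabusseau and Denis (2014) also report NP-hardness for the problem of finding a tree whose image lies near a given point of the representation space. The same construction determines its complexity.

**Corollary 3.1.** *For a rational series $\phi$ with finite support, deciding whether $\mu(supp(\phi))$ meets a Euclidean ball of given rational centre and radius is NEXP-complete.*

*Proof.* Membership is proved as above. For hardness, take $\phi=1+D$ on $P_{2m}$ and absorb its linear form into the last bilinear map. Then $\mu(t)=\phi(t)\mathbf e$ on the support, for a single basis vector $\mathbf e$. Use the ball of radius $1/2$ around $\mathbf e$. □

### 3.4. Finding a Maximizing Tree

The values of the series have exponentially many digits, so they can record the answers to exponentially many oracle queries. We exploit this with the lexicographic argument of Krentel (1988).

**Theorem 3.2.** *Root-RTS is $\mathrm{EXP}^{\mathrm{NP}}$-complete. Hardness holds for acyclic PTAs with symbols of arity at most two, even when all maximizing trees have the same root symbol.*

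*Proof.* Given $s$ in unary, a set of symbols and a rational $\gamma$, it is an NP question whether some tree with at most $s$ nodes has its root in this set and value at least $\gamma$. Take $s=N^n$. The relevant values are multiples of $\Delta^{-(s+1)}$ with exponentially many bits. Binary search finds the maximum exactly with exponentially many queries, and one more query answers the question.

For hardness, consider a language decided by a deterministic machine with a SAT oracle. We clock this machine so that it halts in exponential time whatever answers it receives. Build a nondeterministic machine that works in two phases.

1. In its initial state, it writes arbitrary bits $a_0,\dots,a_{r-1}$, using two fresh tape symbols. It writes one bit per step while moving right. It then leaves this state for good.
2. It simulates the oracle machine, using these bits as the successive answers. For each answer $1$, it guesses and verifies a satisfying assignment. It gets stuck if a verification fails or if the number of queries is not exactly $r$. Otherwise it erases its tape and ends in $\mathsf{yes}$ or $\mathsf{no}$, according to the simulated verdict.

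Successful runs have at most exponential length, so Lemma 3.3 applies with $m$ polynomial in $|x|$.

Let $a^*$ be the string of true oracle answers. It occurs in a successful run. Suppose that $a\ne a^*$ also does. Neither string is a prefix of the other, since the simulated machine is deterministic once the answers are given. At the first position $j$ where they differ, both answer the same query. A verified answer $1$ is true, so $a_j=0$ and $a^*_j=1$.

Let $w$ be the indicator of the tile that writes a $1$ in the first phase, and put
$$V(t)=\sum_{i,j}w(t_{ij})\,2^{-(i+Mj)}\in[0,2).$$
On a correct array with answer string $a$, we have $V=\sum_j a_j2^{-(|x|+j+Mj)}$. Among correct arrays, $V$ is therefore largest exactly on those with answer string $a^*$. All of these end with the true verdict.

Let $C_q(t)$ be the number of tiles of $t$ that erase the state $q$. By Lemma 3.3, the series
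$$g_{\mathsf{yes}}=V-2D-2C_{\mathsf{no}},\qquad g_{\mathsf{no}}=V-2D-2C_{\mathsf{yes}}$$
are layered. We have $g_q(t)=V(t)\ge0$ if $t$ is correct and ends in $q$, and $g_q(t)<0$ otherwise. Hence the two maxima differ, and the larger belongs to the true verdict.

Apply Lemma 3.2 ii) to both series with the same $\varepsilon$. This gives two PTAs with disjoint sets of states, linear forms $\lambda_q$, and maxima $\kappa(1+\varepsilon^{2^{2m+1}}\max g_q)$. Add unary symbols $\mathsf{yes}$ and $\mathsf{no}$, and a new state $q_*$ that carries all the weight of the new linear form. Give it the rules
$$q_*\xrightarrow{\lambda_{\mathsf{yes}}(p)/2}\mathsf{yes}(p),\qquad q_*\xrightarrow{\lambda_{\mathsf{no}}(p')/2}\mathsf{no}(p'),$$
where $p$ and $p'$ range over the states of the respective automata. The result is an acyclic PTA, and each of its most probable trees has the true verdict at its root. □

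### 3.5. Hardness of Approximation

We use a mixture of one automaton per clause, as Casacuberta and de la Higuera (2000) do for words. Branching then serves both to express universal quantifiers and to amplify the gap.

**Theorem 3.3.** *Fix $0<\delta<1$. Approx-RTS is PSPACE-hard for acyclic PTAs over five symbols of arity at most two, even when $\beta-\alpha>2\cdot2^{(1-\delta)n}$, where $n$ is the number of states. Thus it is PSPACE-hard to approximate their maximum within a factor $2^{2^{(1-\delta)n}}$.*

*Proof.* We reduce from the truth of a quantified Boolean formula $Q_1x_1\cdots Q_vx_v\,(C_1\wedge\dots\wedge C_k)$, where the $C_j$ are clauses. The alphabet is $\{a,b,e_0(\cdot),e_1(\cdot),f(\cdot,\cdot)\}$.

Take $n_0=2k(v+1)$ states $(j,i,\tau)$. Here $j$ names a clause, $i\le v+1$ is the index of the next variable, and the bit $\tau$ records whether $C_j$ is already satisfied. Let $\tau_y$ be the updated bit after setting $x_i=y$. The rules are
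$$\begin{aligned}
(j,i,\tau)&\xrightarrow{1/2}e_y\big((j,i+1,\tau_y)\big),\quad y\in\{0,1\},&&\text{if }Q_i=\exists,\\
(j,i,\tau)&\xrightarrow{\;1\;}f\big((j,i+1,\tau_0),(j,i+1,\tau_1)\big)&&\text{if }Q_i=\forall.
\end{aligned}$$
The state $(j,v+1,1)$ emits $a$ with probability one. The state $(j,v+1,0)$ emits $a$ or $b$, each with probability $1/2$. Let $r$ be the uniform mixture of the $k$ distributions generated from the states $(j,1,0)$.

All trees in $supp(r)$ have the same number $U\le2^v$ of unary nodes, which is computable in polynomial time. Their unary labels describe a strategy for the existential player, and their branches are the assignments that can arise under this strategy. Component $j$ gives every tree probability at most $2^{-U}$. It gives at most $2^{-U-1}$ if some branch falsifies $C_j$.

If the formula is true, a winning strategy with all leaves labelled $a$ shows that $\max r=2^{-U}$. If it is false, every strategy falsifies some clause, so $\max r\le2^{-U}(1-\frac1{2k})$.

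Now add states $p_1,\dots,p_R$ with the rules
$$p_1\xrightarrow{1/k^2}f\big((j,1,0),(j',1,0)\big),\qquad p_{i+1}\xrightarrow{1}f(p_i,p_i),$$
and start from $p_R$. This PTA has $n=n_0+R$ states and generates $2^R$ independent samples of $r$ at fixed positions. Its maximum is $(\max r)^{2^R}$. Since $\log(1-y)\le-y$, we can take
$$\beta=-2^RU,\qquad \alpha=\beta-\frac{2^R}{2k}.$$
Choose $R=O(n_0)$ with $\delta R\ge3n_0$. Then $R-\log(2k)>1+(1-\delta)n$, as required. □

The ratio is close to the largest possible. By Lemma 3.1, such a PTA generates at most $5^{2^n}$ trees, so the constant $1$ approximates its maximum within a factor $5^{2^n}$.

## 4. Approximation in Polynomial Space

This section proves the matching upper bound, with finite support replaced by the weaker assumption of summability.

**Theorem 4.1.** *Given a representation of a non-zero summable series $\phi$ and a rational $\varepsilon>0$ in binary, one can compute in polynomial space a rational within $\varepsilon$ of $\log\max\phi$. Consequently, Approx-RTS is PSPACE-complete, both for summable series and for series with finite support.*

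We first show that a maximizing tree cannot branch too much. We then sum a high power of $\phi$ exactly over all trees that satisfy this restriction.

We may assume that the alphabet consists of constants and one binary symbol $f$. To arrange this, turn every symbol into a constant and recursively encode $g(t_1,\dots,t_k)$ as $f(\cdots f(f(g,t_1),t_2)\cdots,t_k)$. Replace each rule $q\xrightarrow{w}g(q_1,\dots,q_k)$ with $k\ge1$ by
$$\rho_0\xrightarrow{w}g,\qquad \rho_j\xrightarrow{1}f(\rho_{j-1},q_j)\quad(1\le j\le k),$$
where $\rho_k=q$ and the other $\rho_j$ are fresh states on which $\lambda$ vanishes. The new series takes the value $\phi(t)$ on the code of $t$ and vanishes elsewhere. Its representation has polynomial length. From now on we write $x\cdot y$ for $\mu(f)(x,y)$.

### 4.1. The Shape of a Maximizing Tree

**Lemma 4.1.** *If a summable series $\psi$ has a real representation of size $n$, then $(\mathrm{ht}(s)+1)\,\psi(s)\le nZ(\psi)$ for every tree $s$.*

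*Proof.* Consider the branch matrix (1) of $s$. Its entries are non-negative, and those in one row are values of $\psi$ on distinct trees. Its row sums, and hence the moduli of its eigenvalues, are thus at most $Z(\psi)$. It has at most $n$ non-zero eigenvalues, counted with multiplicity. Its trace, which is $(\mathrm{ht}(s)+1)\psi(s)$, is therefore at most $nZ(\psi)$. □

**Lemma 4.2.** *Let $\phi$ be summable with a representation of size $n$. If $t$ has $L$ pairwise disjoint subtrees of height at least $2n$, then $\phi(t)\le2^{-L}Z(\phi)$.*

*Proof.* Write $t=C[s_1,\dots,s_L]$, where the $s_j$ are these subtrees. For $1\le j\le L$, define
$$\psi_j(u)=\sum_{u_{j+1},\dots,u_L\in T_\mathcal F}\phi\big(C[s_1,\dots,s_{j-1},u,u_{j+1},\dots,u_L]\big).$$
Different fillings of $C$ give different trees, so these series are summable. They satisfy
$$Z(\psi_1)\le Z(\phi),\qquad Z(\psi_{j+1})=\psi_j(s_j)\quad(j<L),\qquad \psi_L(s_L)=\phi(t).$$
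Each term in the sum defining $\psi_j$ is a linear function of $\mu(u)$. The series of this form make up a finite-dimensional space, which is closed under pointwise limits. Hence $\psi_j$ has a real representation of size $n$. Lemma 4.1 gives $\psi_j(s_j)\le Z(\psi_j)/2$, and the result follows by chaining these inequalities. □

To apply this to a maximizing tree, we must compare the sum with the maximum.

**Lemma 4.3.** *There is an absolute integer constant $c$ such that every non-zero summable series with input length $N\ge2$ satisfies $Z(\phi)\le2^\theta\max\phi$, where $\theta=2^{N^c}$.*

*Proof.* We first bound the maximum from below. Let $V_h$ be the span of the vectors $\mu(t)$ with $\mathrm{ht}(t)\le h$. Then $V_0\neq\{0\}$ and $V_{h+1}=V_0+span(V_h\cdot V_h)$. This increasing sequence is constant after its first repetition, so $V_{n-1}$ contains every $\mu(t)$. Some tree of height less than $n$ therefore has a non-zero value. It has fewer than $2^n$ nodes, which gives
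$$\max\phi\ge\Delta^{-2^n}. \tag{2}$$

To bound the sum, consider
$$x(z)=\sum_t\mu(t)z^{|t|},\qquad G(z)=\sum_t\phi(t)z^{|t|}.$$
The first series converges near $0$, because the number of trees and the norms of their vectors grow at most exponentially with $|t|$. It satisfies $x=z\mathbf a+x\cdot x$, where $\mathbf a$ is the sum of the vectors of the constants. By summability, $G$ is analytic on $(-1,1)$ and continuous on $[0,1]$, with $G(1)=Z(\phi)$.

Let $J(x)$ be the matrix of $v\mapsto v\cdot x+x\cdot v$, and define
$$Y=\big\{(z,y):\ \exists x\in\mathbb R^n,\ \ x=z\mathbf a+x\cdot x,\ \ \det(I-J(x))\ne0,\ \ y=\lambda(x)\big\}.$$
Since $x(0)=0$, we have $(z,G(z))\in Y$ for all small $z$. For fixed $z$, the admissible points $x$ are isolated by the inverse function theorem. Each vertical section of $Y$ is therefore countable, and $Y$ has empty interior.

After clearing denominators, the polynomials defining $Y$ have degree at most $\max(2,n)$ and coefficients of $\mathrm{poly}(N)$ bits. By Theorem 2.1, $Y$ is described by the signs of finitely many non-zero integer polynomials $F_i(z,y)$, whose degrees and coefficient lengths are $2^{\mathrm{poly}(N)}$. A point of $Y$ at which no $F_i$ vanishes would be an interior point. Hence $\prod_iF_i(z,G(z))=0$ near $0$. By analyticity, one factor $F(z,G(z))$ vanishes on all of $(-1,1)$.

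Write $F=(z-1)^jQ$, where $Q(1,y)$ is not the zero polynomial. Letting $z\to1$ gives $Q(1,Z(\phi))=0$. The integer polynomial $Q(1,y)=\frac1{j!}\partial_z^jF(1,y)$ still has coefficients of $2^{\mathrm{poly}(N)}$ bits. Cauchy's bound on its roots yields $Z(\phi)\le2^{2^{\mathrm{poly}(N)}}$. Together with (2), this proves the lemma. □

The *Strahler number* $\mathrm{st}(t)$ of a leaf is $0$. That of $f(s,s')$ is $\mathrm{st}(s)+1$ if $\mathrm{st}(s)=\mathrm{st}(s')$, and the larger of the two numbers otherwise.

**Proposition 4.1.** *Let $\phi$ be a non-zero summable series with a representation of size $n$ and input length $N$. Every maximizing tree has Strahler number at most $K=2n+N^c$ and height less than $n2^\theta$.*

*Proof.* A tree with Strahler number $k\ge2n$ contains $2^{k-2n}$ disjoint subtrees with Strahler number $2n$, by induction on $k$. Each has height at least $2n$. For a maximizing tree, Lemmas 4.2 and 4.3 give $2^{k-2n}\le\theta$, that is, $k\le K$. The height bound follows from Lemmas 4.1 and 4.3. □

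### 4.2. Proof of Theorem 4.1

The algorithm combines two known techniques. The first estimates a maximum through high powers and symmetric tensors (Barvinok, 2002; Blondel and Nesterov, 2005). The second groups trees by Strahler number, as in Newton's method for tree equations (Esparza et al., 2010; Pivoteau et al., 2012). Proposition 4.1 is what allows us to stop after polynomially many rounds.

Below, "poly" means polynomial in $N$ and the length of $\varepsilon$. Set
$$p=\Big\lceil\frac{\theta+1}{\varepsilon}\Big\rceil\le2^{\mathrm{poly}},\qquad S=\sum_{\mathrm{st}(t)\le K}\phi(t)^p .$$
By Proposition 4.1 and Lemma 4.3,
$$(\max\phi)^p\le S\le(\max\phi)^{p-1}Z(\phi)\le2^\theta(\max\phi)^p. \tag{3}$$
Suppose that $S$ is written as a quotient of two integers, and let $\eta$ be the bit length of the numerator minus that of the denominator. Then $|\eta-\log S|<1$. By (3), $\eta/p$ is within $\varepsilon$ of $\log\max\phi$. It remains to compute such a quotient in polynomial work space.

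**A representation of the $p$-th power.** Multiply every weight by $\Delta$. This gives an integer representation $(\mu',\lambda')$ of the series $\Delta^{2|t|}\phi(t)$. Let $\nu(t)$ be the vector of all monomials of degree $p$ in the coordinates of $\mu'(t)$. Its dimension satisfies $d\le(p+1)^n\le2^{\mathrm{poly}}$.

A monomial of degree $p$ in the coordinates of $\mu'(f)(x,y)$ is homogeneous of degree $p$ in $x$ and also in $y$. There are therefore an integer bilinear map $*$ and an integer linear form $\Lambda$ such that
$$\nu(f(s,s'))=\nu(s)*\nu(s'),\qquad \Lambda(\nu(t))=\Delta^{2p|t|}\phi(t)^p.$$
Their coefficients are obtained by expanding products of $p$ forms in at most $2n$ variables. Substituting $z^{(p+1)^{i-1}}$ for the $i$-th variable reduces this to multiplying univariate polynomials, with inputs and outputs of length $2^{\mathrm{poly}}$. By Theorem 2.2, we can compute $*$, $\Lambda$ and the vectors $\nu(a)$ in polynomial work space.

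**Summing by Strahler number.** Define vectors of formal power series
$$E_k=\sum_{\mathrm{st}(t)=k}\nu(t)z^{|t|},\qquad X_k=E_0+\dots+E_k.$$
The definition of the Strahler number gives
$$E_{k+1}=E_k*E_k+E_{k+1}*X_k+X_k*E_{k+1}. \tag{4}$$
We maintain expressions $E_k=e_k/q_k$ and $X_k=x_k/q_k$, where $e_k,x_k\in\mathbb Z[z]^d$, $q_k\in\mathbb Z[z]$ and $q_k(0)=1$. Initially, $q_0=1$ and $e_0=x_0=z\sum_a\nu(a)$.

Let $A_k$ be the matrix of $v\mapsto q_kv-v*x_k-x_k*v$. Since $x_k(0)=0$, we have $A_k(0)=I$. Equation (4) reads $A_kE_{k+1}=(e_k*e_k)/q_k$, so we can take
$$q_{k+1}=q_k\det A_k,\qquad e_{k+1}=\mathrm{adj}(A_k)(e_k*e_k),\qquad x_{k+1}=(\det A_k)\,x_k+e_{k+1}. \tag{5}$$

**Size of the intermediate results.** Define the norm of a polynomial as the sum of the absolute values of its coefficients. Let $W\ge1$ bound the absolute values of the coefficients of $*$. Suppose that $q_k$ and the entries of $e_k,x_k$ have degree at most $b$ and norm at most $2^b$, where $2^b\ge3d^2W$.

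The entries of $A_k$ then have norm at most $2^{2b}$, so its minors have norm at most $d!\,2^{2bd}\le2^{3bd}$. The entries of $e_k*e_k$ have norm at most $2^{3b}$. It follows that the polynomials in (5) satisfy the same hypotheses with $8db$ in place of $b$.

We can start with some $b_0\le2^{\mathrm{poly}}$. Since $K$ is polynomial, $(8d)^Kb_0\le2^{\mathrm{poly}}$, and all intermediate results have length $2^{\mathrm{poly}}$. Each round consists of a bounded number of stages of sums, products and determinants. By Theorem 2.2 and the composition principle, $q_K$ and $P=\Lambda(x_K)$ are computable in polynomial work space.

**Evaluation.** The power series $\Lambda(X_K)=P/q_K$ has non-negative coefficients. At $z_0=\Delta^{-2p}$ it converges to $S$, so
$$S=\lim_{z\uparrow z_0}\frac{P(z)}{q_K(z)}.$$
Let $j\ge0$ be the order of vanishing of $q_K$ at $z_0$. Since the limit is finite, $P$ vanishes there to order at least $j$, and $S=P^{(j)}(z_0)/q_K^{(j)}(z_0)$. After multiplication by a common power of $\Delta$, all derivatives of both polynomials at $z_0$ are sums of products of integers, of total length $2^{\mathrm{poly}}$. We can thus find $j$ and the required quotient in polynomial work space.

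This proves the first assertion. Taking $\varepsilon=(\beta-\alpha)/3$ decides Approx-RTS, and Theorem 3.3 gives hardness. □

## 5. An Example

With finite support, maximizing trees have height less than $n$. For summable series, Proposition 4.1 gives only a doubly exponential bound. This growth does occur, already over the alphabet $\{f(\cdot,\cdot),a\}$ used in the experiments of Rabusseau and Denis (2014).

**Proposition 5.1.** *For every $h\ge0$, there is a summable series $\phi$ with a representation of size $2h+4$ and weights in $\{0,\frac12,1\}$ that has the following property. For every $\rho\ge1$, each tree with $\phi(t)\ge\max\phi/\rho$ has height at least $2^{2^h}/(e\rho)-1$.*

*Proof.* Take the following rules, for $0\le i<h$, where unmarked rules have weight one:
$$\begin{gathered}
A_0\xrightarrow{1/2}a,\qquad B_0\xrightarrow{1/2}a,\qquad A_{i+1}\to f(A_i,A_i),\\
B_{i+1}\to f(A_i,B_i)\mid f(B_i,A_i)\mid f(B_i,B_i),\\
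U\to a\mid f(B_h,U),\qquad W\to a\mid f(B_h,U)\mid f(B_h,W).
\end{gathered}$$
Let $\phi$ be the coordinate $W$. The coordinates $A_i$ and $B_i$ vanish except on the perfect tree $\pi_i$ of height $i$, where they equal $2^{-2^i}$ and $1-2^{-2^i}$.

Put $\delta=2^{-2^h}$, $t_0=a$ and $t_{k+1}=f(\pi_h,t_k)$. The coordinates $U$ and $W$ vanish outside these trees. By induction, their values on $t_k$ are $(1-\delta)^k$ and $(k+1)(1-\delta)^k$. Hence $Z(\phi)=\delta^{-2}$, and the choice $k=1/\delta-1$ shows that $\max\phi\ge1/(e\delta)$. The claim follows from $\phi(t_k)\le k+1\le\mathrm{ht}(t_k)+1$. □

Any method that writes out its candidate trees, even with shared subtrees, therefore needs doubly exponential time on these series to come within a constant factor of the maximum. This applies to both Metropolis-Hastings algorithms of Rabusseau and Denis (2014), whatever representation they use. Theorem 4.1 estimates the same maximum in polynomial space.

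## 6. Conclusion

For non-negative rational tree series with finite support, the NP-hardness of Max-RTS can be raised to NEXP-completeness. Determining the root of a maximizing tree is $\mathrm{EXP}^{\mathrm{NP}}$-complete, and approximating the maximum is PSPACE-complete. The last classification holds for all summable rational series, and it is the same for exponentially small relative errors as for doubly exponential ratios. The concave extension of Rabusseau and Denis (2014) has the same maximum value as the series it extends. The lower bounds on that value therefore apply to the extension as well, for every admissible representation space.

One case is not settled here. For summable series with infinite support, the exact question $\max\phi\ge\gamma$ is NEXP-hard by Theorem 3.1 and decidable by Proposition 4.1. We do not know whether it belongs to NEXP. Proposition 5.1 shows that guessing an explicit tree will not suffice.
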